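\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\To}{\Rightarrow}

\title{A Short Proof of the Fluctuation Theorem\\ for Finite State Many Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayraktar and Cohen proved a functional central limit theorem for the equilibrium empirical measure of a symmetric $n$-player game with finitely many states. Their theorem assumes a solution of the master equation with a Lipschitz gradient, a locally Lipschitz Hamiltonian whose minimizer has Lipschitz derivatives, and convergence of the initial fluctuations. We give a short proof. A maximum principle shows that the equilibrium jump rates are uniformly within $O(n^{-1})$ of those given by the master equation. Kurtz's time change argument then applies to the equilibrium itself, with no auxiliary particle system. For separated, monotone and sufficiently smooth data, we also obtain the required regularity of the master equation from one stability estimate, without linearizing the mean field game.

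\medskip
\noindent{\bf Keywords:} Mean field games, master equation, fluctuations, maximum principle, Markov chains.

\noindent{\bf AMS Classification:} 91A16, 91A06, 60J27, 60F17.
\end{abstract}

\section{Introduction}

This paper concerns a symmetric game in which each of $n$ players steers a jump process on a finite set over a bounded time interval, and interacts with the others through their empirical distribution. The main result of Bayraktar and Cohen \cite{BC} says that, when the data and the solution of the master equation are regular enough, the fluctuations of the equilibrium empirical measure converge to the solution of a linear stochastic differential equation. We give a short proof of this result and of the two theorems of \cite{BC} that support it.

Mean field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}. Cardaliaguet, Delarue, Lasry, and Lions \cite{CDLL} proved convergence of feedback Nash equilibria in diffusion games. Their key observation, which we also use, is that a smooth solution of the master equation almost solves the $n$-player equations. Delarue, Lacker, and Ramanan \cite{DLR} obtained the corresponding central limit theorem.

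The finite state model is due to Gomes, Mohr, and Souza \cite{GMS}, who proved convergence for short horizons. Arbitrary horizons and fluctuations were treated in \cite{BC} and, independently, by Cecchin and Pelino \cite{CP}. Both papers proceed in three stages. They estimate the error in the value function along the equilibrium trajectories, following \cite{CDLL}. They couple the equilibrium with a second $n$-player system, driven by the master equation. Finally, they find the fluctuations of the second system, by tightness and the martingale central limit theorem in \cite{BC}, and by convergence of generators in \cite{CP}. The master equation method was later extended to a game with common noise in \cite{BCCD}. For a two-state model, Cecchin, Dai Pra, Fischer, and Pelino \cite[Theorem 8]{CDFP} adapted the arguments of \cite{CP} to get a uniform $O(n^{-1})$ bound away from a discontinuity of the limit.

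We prove three theorems. Theorem \ref{thm:value} bounds the difference between the $n$-player value function $V^n$ and the solution $U$ of the master equation by $C/n$ at every point, provided that $U$ has a Lipschitz gradient and that the Hamiltonian and its minimizer are locally Lipschitz. Theorem \ref{thm:clt} is the fluctuation theorem. It requires in addition that the minimizer have Lipschitz derivatives and that the initial fluctuations converge. Theorem \ref{thm:reg} constructs $U$ for separated, monotone and smooth data. The horizon is arbitrary throughout. Our hypotheses are those of \cite{BC} with some omitted: we need no positive lower bound on the rates, no independence of the initial states, and no strict concavity of the Hamiltonian.

The main simplification is to estimate $V^n-U$ at a point where its absolute value is largest. The equation for this difference has only one term with coefficients of order $n$. That term is a Markov generator applied to $V^n-U$, so it has a favorable sign at such a point. The other terms are controlled by $\max|V^n-U|+n^{-1}$, because on a finite state space the optimal rates depend on differences of values, not on derivatives. This deterministic argument replaces the first stage above. Since it compares the rates at every configuration, the second stage disappears. The third reduces to Donsker's theorem for Poisson processes and two applications of Gr\"onwall's inequality. For the regularity of $U$, the papers \cite{BC,CDLL,CP} solve and estimate a linearized forward-backward system. We observe instead that a convex combination of two solutions of the MFG system solves it up to a quadratic error. Stability then makes $U$ both semiconvex and semiconcave.

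The tools are classical. Combining consistency with a maximum principle is the usual way to analyze a monotone difference scheme, and Cecchin \cite{Cec} treated the $n$-agent equation of the cooperative problem as a difference scheme. Once the rates are compared, the proof of Theorem \ref{thm:clt} is Kurtz's argument for density dependent chains \cite{Kurtz}, \cite[Chapter 11]{EK}, which we give in full. The stability estimate is the duality computation of \cite{LL}, used for finite states in \cite{GMS}. Semiconvexity together with semiconcavity is a standard route to Lipschitz gradients in optimal control \cite{CS}.

Section \ref{sec:game} describes the game and proves Theorems \ref{thm:value} and \ref{thm:clt}. Section \ref{sec:suff}, which those proofs do not use, contains Theorem \ref{thm:reg}.

\subsection{Notation}

Fix $d\ge2$ and $T>0$, and put $[d]=\{1,\dots,d\}$. Let $e_1,\dots,e_d$ be the unit vectors of $\R^d$ and $e_{xy}=e_y-e_x$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for its supremum over time. Functions on $[d]$ are identified with vectors, and $\Delta_xu=(u_y-u_x)_{y\in[d]}$. The set of probability vectors is $\calP$, and $\calP^n=\calP\cap n^{-1}\mathbb Z^d$. Derivatives on $\calP$ are taken along $\calM=\{\xi\in\R^d:\sum_x\xi_x=0\}$.

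A map is $C^{1,1}$ if it has a Lipschitz derivative. If $D\phi$ is $L$-Lipschitz on a convex set, then
\begin{equation}\label{taylor}
\|\phi(z')-\phi(z)-D\phi(z)(z'-z)\|\le L\|z'-z\|^2 .
\end{equation}
The arrow $\To$ denotes convergence in law, in the Skorokhod space in the case of processes. Constants $C$, and those implicit in $O(\cdot)$, are deterministic and do not depend on $n$ or on the time, state and measure variables.

\section{The $n$-player game and its limit}\label{sec:game}

\subsection{The model and the HJB equation}

A player in state $x$ chooses a vector $a$ from a nonempty set $\bbA_x\subseteq\{a\in\calM:a_y\ge0\text{ for }y\ne x\}$, and jumps to $y\neq x$ at rate $a_y$. Let $X^{n,i}$ be the state of player $i$, and let
\[
\mu^n=\frac1n\sum_{j=1}^ne_{X^{n,j}},\qquad \mu^{n,i}=\frac1{n-1}\sum_{j\ne i}e_{X^{n,j}} .
\]
Player $i$ selects feedback rates $a^{n,i}$ to minimize
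\[
\E\Big[\int_0^Tf\big(X^{n,i}(t),\mu^{n,i}(t),a^{n,i}(t)\big)dt+g\big(X^{n,i}(T),\mu^{n,i}(T)\big)\Big].
\]
The Hamiltonian is
\[
H(x,\eta,p)=\inf_{a\in\bbA_x}\Big\{f(x,\eta,a)+\sum_{y\ne x}a_yp_y\Big\},\qquad (x,\eta,p)\in[d]\times\calP\times\R^d .
\]

\begin{assumption}\label{as:min}
This infimum is attained at exactly one point $a^*(x,\eta,p)$.
\end{assumption}

For $n\ge2$ put $\delta=1/(n-1)$. The Hamilton--Jacobi--Bellman (HJB) equation of the game, for a function $V^n$ on $[0,T]\times[d]\times\calP^{n-1}$, is
\begin{equation}\label{HJB}
-\partial_tV^n=\calL^n_tV^n+H\big(x,\eta,\Delta_xV^n(t,\cdot,\eta)\big),\qquad V^n(T,\cdot,\cdot)=g,
\end{equation}
where
\begin{align*}
\al^n_{yz}(t,\eta)&=a^*_z\big(y,\eta,\Delta_yV^n(t,\cdot,\eta)\big),\\
D^n_{yz}\phi(x,\eta)&=\delta^{-1}\big[\phi(x,\eta+\delta e_{yz})-\phi(x,\eta)\big],\\
\calL^n_t\phi(x,\eta)&=\sum_{y\ne z}\eta_y\,\al^n_{yz}(t,\eta+\delta e_{yx})\,D^n_{yz}\phi(x,\eta).
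\end{align*}
Here and below, a term with a factor $\eta_y=0$ is read as zero.

In the symmetric Nash equilibrium, player $i$ jumps from $x$ to $y$ at rate $\al^n_{xy}(t,\mu^{n,i}(t))$; see \cite{GMS}. From now on the players use these rates. Thus $\mu^n$ is the Markov chain on $\calP^n$ that jumps from $\eta$ to $\eta+e_{xy}/n$ at rate $n\beta^n_{xy}(t,\eta)$, where
\begin{equation}\label{betan}
\beta^n_{xy}(t,\eta)=\eta_x\,\al^n_{xy}\big(t,\eta+\delta(\eta-e_x)\big),\qquad x\ne y.
\end{equation}
The proofs use the game only through \eqref{HJB} and \eqref{betan}.

\subsection{The master equation}

The master equation, for a function $U$ on $[0,T]\times[d]\times\calP$, is
\begin{equation}\label{ME}
-\partial_tU=\sum_{y\ne z}\eta_y\,\al^*_{yz}(t,\eta)\,e_{yz}\cdot\nabla_\eta U+H\big(x,\eta,\Delta_xU(t,\cdot,\eta)\big),\qquad U(T,\cdot,\cdot)=g,
\end{equation}
where $\al^*_{yz}(t,\eta)=a^*_z(y,\eta,\Delta_yU(t,\cdot,\eta))$. A solution of \eqref{HJB} or \eqref{ME} is called classical if it is continuously differentiable. Set
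\[
\beta_{xy}(t,\eta)=\eta_x\al^*_{xy}(t,\eta),\qquad b(t,\eta)=\sum_{x\ne y}\beta_{xy}(t,\eta)e_{xy}=\al^*(t,\eta)^\top\eta .
\]
The limiting flow of measures solves
\begin{equation}\label{flow}
\dot\mu(t)=b(t,\mu(t)),\qquad\mu(0)=\mu_0\in\calP .
\end{equation}

\subsection{Convergence of the value functions}

\begin{assumption}\label{as:reg}\leavevmode
\begin{enumerate}
\item Equations \eqref{HJB}, for each $n\ge2$, and \eqref{ME} have classical solutions $V^n$ and $U$.
\item $\nabla_\eta U$ is bounded, and is Lipschitz in $\eta$ uniformly in $t$.
\item On each set $[d]\times\calP\times[-r,r]^d$, the function $a^*$ is Lipschitz in $(\eta,p)$, and $H$ is Lipschitz in $p$ uniformly in $\eta$.
\end{enumerate}
\end{assumption}

Under this assumption $\al^*$, $\beta$ and $b$ are continuous, bounded, and Lipschitz in $\eta$ uniformly in $t$. Moreover, $\eta+sb(t,\eta)\in\calP$ for small $s>0$. Hence \eqref{flow} has a unique solution in $\calP$.

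\begin{lemma}\label{lem:max}
Let $S$ be a finite set and let $W:[\tau,T]\times S\to\R$ be continuously differentiable in time. Then $w(t)=\max_S|W(t,\cdot)|$ is Lipschitz. For almost every $t$, we have $w'(t)=\sigma\partial_tW(t,\zeta)$ whenever $\sigma\in\{-1,1\}$ and $\zeta\in S$ satisfy $\sigma W(t,\zeta)=w(t)$.
\end{lemma}

\begin{proof}
A finite maximum of Lipschitz functions is Lipschitz, and so is differentiable almost everywhere. At an interior point $t$ of differentiability, the nonnegative function $w-\sigma W(\cdot,\zeta)$ vanishes, so its derivative vanishes too.
\end{proof}

\begin{theorem}\label{thm:value}
Under Assumptions \ref{as:min} and \ref{as:reg}, there is a constant $C$ such that, for all $n\ge2$ and $(t,x,\eta)\in[0,T]\times[d]\times\calP^{n-1}$,
\begin{equation}\label{uniform}
|V^n(t,x,\eta)-U(t,x,\eta)|+\|\al^n(t,\eta)-\al^*(t,\eta)\|\le\frac Cn .
\end{equation}
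\end{theorem}

\begin{proof}
Let $W=V^n-U$ and $w(t)=\max_{[d]\times\calP^{n-1}}|W(t,\cdot,\cdot)|$, so that $w(T)=0$. Let $[\tau,T]$ be the largest subinterval of $[0,T]$ ending at $T$ on which $w\le1$. On this interval $|V^n|\le\max|U|+1$, so Assumption \ref{as:reg}.3 applies with an $r$ independent of $n$. In particular,
\begin{equation}\label{rates}
\|\al^n(t,\eta)-\al^*(t,\eta)\|\le Cw(t),\qquad (t,\eta)\in[\tau,T]\times\calP^{n-1}.
\end{equation}
Subtracting \eqref{ME} from \eqref{HJB} gives $-\partial_tW=\calL^n_tW+\calE$, where
\begin{align*}
\calE={}&\sum_{y\ne z}\eta_y\big[\al^n_{yz}(t,\eta+\delta e_{yx})-\al^*_{yz}(t,\eta)\big]D^n_{yz}U
+\sum_{y\ne z}\eta_y\al^*_{yz}(t,\eta)\big[D^n_{yz}U-e_{yz}\cdot\nabla_\eta U\big]\\
&+\big[H(x,\eta,\Delta_xV^n)-H(x,\eta,\Delta_xU)\big].
\end{align*}
On $[\tau,T]$ the first bracket is $O(w+n^{-1})$, by \eqref{rates} and the Lipschitz continuity of $\al^*$. The second is $O(n^{-1})$ by \eqref{taylor}, and the third is $O(w)$. The factors $D^n_{yz}U$ and $\al^*_{yz}$ are bounded. Hence $|\calE|\le K(w+n^{-1})$, with $K$ independent of $n$.

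If $\sigma W(t,x,\eta)=w(t)$ with $\sigma=\pm1$, then $(x,\eta)$ maximizes $\sigma W(t,\cdot,\cdot)$. Since the rates are nonnegative, $\sigma\calL^n_tW\le0$ there. By Lemma \ref{lem:max},
\[
-w'\le K(w+n^{-1})\qquad\text{a.e. on }[\tau,T],
\]
and therefore $w\le(e^{KT}-1)/n$ on $[\tau,T]$. If $n\ge e^{KT}$, then $w(\tau)<1$, which forces $\tau=0$. Together with \eqref{rates}, this proves \eqref{uniform} for such $n$. For each of the finitely many other $n$, the left side of \eqref{uniform} is bounded, and we enlarge $C$.
\end{proof}

\begin{remark}
The estimates of \cite[Section 2.4]{BC} follow at once. Evaluated at $(t,X^{n,i}(t),\mu^{n,i}(t))$, both $|W|^2$ and $\|\Delta_xW\|^2$ are at most $C/n^2$ on every sample path. Also, any average of values of $|W|$ is at most $C/n$.
\end{remark}

\subsection{Fluctuations of the empirical measure}

\begin{assumption}\label{as:clt}
For each $x$, the map $a^*(x,\cdot,\cdot)$ is $C^{1,1}$ on $\calP\times[-2c_U,2c_U]^d$, where $c_U=\max|U|$.
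\end{assumption}

For $\xi\in\calM$, let $\xi\otimes\nabla_\eta\al^*$ be the matrix with entries $\xi\cdot\nabla_\eta\al^*_{xy}$.

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{as:min} and \ref{as:reg} hold, let $\mu$ solve \eqref{flow}, and put $\psi^n=\sqrt n(\mu^n-\mu)$. Suppose that $\psi^n(0)\To\psi_0$. Then
\begin{equation}\label{bounded}
\lim_{k\to\infty}\sup_n\PP\big(\|\psi^n\|_\infty>k\big)=0 .
\end{equation}
If Assumption \ref{as:clt} holds as well, then $\psi^n\To\psi$, where $\psi$ is the unique solution of
\begin{equation}\label{SDE}
d\psi(t)=\Big[\al^*(t,\mu(t))^\top\psi(t)+\big(\psi(t)\otimes\nabla_\eta\al^*(t,\mu(t))\big)^\top\mu(t)\Big]dt+\Sigma(t)dB(t)
\end{equation}
with $\psi(0)=\psi_0$. Here $B$ is a standard Brownian motion in $\R^d$, independent of $\psi_0$, and $\Sigma(t)$ is the symmetric positive semidefinite matrix with
\[
(\Sigma^2)_{xy}=-\beta_{xy}-\beta_{yx}\quad(x\ne y),\qquad(\Sigma^2)_{xx}=\sum_{z\ne x}(\beta_{xz}+\beta_{zx}),
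\]
where $\beta$ is evaluated at $(t,\mu(t))$.
\end{theorem}

We use three textbook facts.
\begin{enumerate}
\item[(a)] \emph{Poisson representation} (\cite[Section 6.4]{EK}, \cite[Chapter 1]{AK}). A finite Markov chain that makes the jump $\ell$ at a bounded rate $q_\ell(t,z)$ has the law of the unique solution of $Z(t)=Z(0)+\sum_\ell\ell\,P_\ell(\int_0^tq_\ell(s,Z(s))ds)$. Here the $P_\ell$ are unit Poisson processes, independent of each other and of $Z(0)$.
\item[(b)] \emph{Donsker's theorem} \cite[Section 14]{Bil}. For a unit Poisson process $P$, the processes $s\mapsto n^{-1/2}(P(ns)-ns)$ converge in law to a standard Brownian motion.
\item[(c)] \emph{Skorokhod's representation} \cite[Theorem 6.7]{Bil}. Convergence in law in a Polish space can be realized as almost sure convergence. For paths with a continuous limit, the convergence is then locally uniform.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
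The claims concern only the law of each $\mu^n$. By (a), we may take
\begin{equation}\label{poisson}
\mu^n(t)=\mu^n(0)+\frac1n\sum_{x\ne y}e_{xy}P^n_{xy}\big(n\theta^n_{xy}(t)\big),\qquad\theta^n_{xy}(t)=\int_0^t\beta^n_{xy}(s,\mu^n(s))ds .
\end{equation}
Let $B^n_{xy}(s)=n^{-1/2}(P^n_{xy}(ns)-ns)$. By (b) and (c), we may choose the initial values and the Poisson processes so that, almost surely, $\psi^n(0)\to\psi_0$ and $B^n_{xy}\to B_{xy}$ locally uniformly. The $B_{xy}$ are standard Brownian motions, independent of each other and of $\psi_0$. We argue on a fixed sample path on which these limits hold.

By Theorem \ref{thm:value}, \eqref{betan} and the Lipschitz continuity of $\al^*$, we have $\beta^n_{xy}=\beta_{xy}+O(n^{-1})$ on $[0,T]\times\calP^n$. Subtracting the integrated form of \eqref{flow} from \eqref{poisson} therefore gives
\begin{equation}\label{psin}
\psi^n(t)=\psi^n(0)+M^n(t)+\int_0^t\sqrt n\big[b(s,\mu^n(s))-b(s,\mu(s))\big]ds+O(n^{-1/2}),
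\end{equation}
where $M^n(t)=\sum_{x\ne y}e_{xy}B^n_{xy}(\theta^n_{xy}(t))$.

\smallskip\noindent{\bf Boundedness.} The clocks $\theta^n_{xy}$ are bounded uniformly in $n$, so $\sup_n\|M^n\|_\infty<\infty$. The integrand in \eqref{psin} has norm at most $C\|\psi^n(s)\|$. By Gr\"onwall's inequality, $\sup_n\|\psi^n\|_\infty<\infty$. As this holds almost surely, \eqref{bounded} follows.

\smallskip\noindent{\bf Convergence.} The last bound shows that $\mu^n\to\mu$ uniformly. Consequently, uniformly in $t$,
\[
\theta^n_{xy}(t)\to\theta_{xy}(t):=\int_0^t\beta_{xy}(s,\mu(s))ds,\qquad M^n(t)\to M(t):=\sum_{x\ne y}e_{xy}B_{xy}(\theta_{xy}(t)).
\]
By Assumptions \ref{as:reg}.2 and \ref{as:clt} and the chain rule, $D_\eta b$ is bounded, and is Lipschitz in $\eta$ uniformly in $t$. Put $A(t)=D_\eta b(t,\mu(t))$, and let $\psi$ be the unique solution in $\calM$ of the linear equation
\begin{equation}\label{psi}
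\psi(t)=\psi_0+M(t)+\int_0^tA(s)\psi(s)ds .
\end{equation}
By \eqref{taylor}, the integrand in \eqref{psin} equals $A(s)\psi^n(s)+O(n^{-1/2}\|\psi^n\|_\infty^2)$. Subtracting \eqref{psi} and applying Gr\"onwall's inequality again, we get
\[
\|\psi^n-\psi\|_\infty\le C\Big(\|\psi^n(0)-\psi_0\|+\|M^n-M\|_\infty+\frac{1+\|\psi^n\|^2_\infty}{\sqrt n}\Big)\longrightarrow0 .
\]

It remains to recognize \eqref{psi}. Since $b(t,\eta)=\al^*(t,\eta)^\top\eta$, the vector $A(t)\psi(t)$ is the drift in \eqref{SDE}. The process $M$ is independent of $\psi_0$. It is continuous, centered and Gaussian, with independent increments and covariance $\sum_{x\ne y}\theta_{xy}(t)e_{xy}e_{xy}^\top=\int_0^t\Sigma^2(s)ds$. Thus $(\psi_0,M)$ has the law of $(\psi_0,\int_0^\cdot\Sigma\,dB)$, and $\psi$ has the law of the pathwise unique solution of \eqref{SDE}.
\end{proof}

\section{Sufficient conditions on the data}\label{sec:suff}

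We now derive the hypotheses of Section \ref{sec:game} from conditions on $f$ and $g$.

\begin{assumption}\label{as:data}\leavevmode
\begin{enumerate}
\item $f(x,\eta,a)=f_1(x,a)+f_2(x,\eta)$, so that $H(x,\eta,p)=H_1(x,p)+f_2(x,\eta)$.
\item The maps $F(\eta)=f_2(\cdot,\eta)$ and $G(\eta)=g(\cdot,\eta)$ from $\calP$ to $\R^d$ are $C^{1,1}$.
\item For all $\eta,\eta'\in\calP$, we have $(\eta-\eta')\cdot(F(\eta)-F(\eta'))\ge0$, and likewise for $G$.
\item The infimum defining $H_1$ is attained, and $H_1(x,\cdot)$ has locally Lipschitz second derivatives.
\end{enumerate}
\end{assumption}

These are the conditions of \cite[Section 3]{BC}, without the lower bound on the rates and the strict concavity of $H_1$. Attainment of the infimum is implicit there, since $a^*$ enters the master equation.

\begin{theorem}\label{thm:reg}
Under Assumption \ref{as:data}, equation \eqref{ME} has a unique classical solution $U$. Its gradient $\nabla_\eta U$ is continuous, and is Lipschitz in $\eta$ uniformly in $t$. Moreover, Assumptions \ref{as:min}--\ref{as:clt} hold.
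\end{theorem}

The proof follows two lemmas. Define $h:\R^d\to\R^d$ by
\[
h_x(u)=H_1(x,\Delta_xu)=\min_{a\in\bbA_x}\{f_1(x,a)+a\cdot u\}.
\]
Each $h_x$ is concave. A minimizer $a$ gives an affine function touching $h_x$ from above at $u$, so $a=\nabla h_x(u)$. Thus $a^*$ is unique, independent of $\eta$, and locally $C^{1,1}$. The Jacobian $Q(u)=Dh(u)$ is the rate matrix whose row $x$ is $a^*(x,\eta,\Delta_xu)$. The MFG system started from $(t_0,\eta)\in[0,T]\times\calP$ is
\begin{equation}\label{MFG}
\dot\mu=Q(u)^\top\mu,\qquad-\dot u=h(u)+F(\mu),\qquad\mu(t_0)=\eta,\qquad u(T)=G(\mu(T)),
\end{equation}
for $(\mu,u):[t_0,T]\to\calP\times\R^d$. Put $R=\max|g|+T\max_{x,\eta}|H(x,\eta,0)|$ and $\mathcal K=\calP\times[-R,R]^d$. The first lemma is standard; compare \cite{GMS}.

\begin{lemma}\label{lem:exist}
Under Assumption \ref{as:data}, equation \eqref{HJB} has a unique classical solution. The system \eqref{MFG} has a solution, and all its solutions take values in $\mathcal K$.
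\end{lemma}

\begin{proof}
Given a continuous path $m:[t_0,T]\to\calP$, consider $-\dot u=h(u)+F(m)$ with $u(T)=G(m(T))$. Since $H_1$ is nondecreasing in $p$, we have $\sigma h_x(u)\le\sigma h_x(0)$ whenever $\sigma=\pm1$ and $\sigma u_x=\max_y|u_y|$. By Lemma \ref{lem:max}, the unique local solution stays in $[-R,R]^d$, so it extends to $[t_0,T]$. The same argument applies to the finite system \eqref{HJB}, because $\sigma\calL^n_tV^n\le0$ at a maximum of $\sigma V^n$.

With this $u$, solve $\dot\mu=Q(u)^\top\mu$, $\mu(t_0)=\eta$. The solution stays in $\calP$ and has a Lipschitz constant independent of $m$. The map $m\mapsto\mu$ on $C([t_0,T],\calP)$ therefore has relatively compact range, and it is continuous by Gr\"onwall's inequality. Schauder's theorem gives a fixed point.
\end{proof}

Call a $C^1$ path $(\hat\mu,\hat u):[t_0,T]\to\mathcal K$ an \emph{$\eps$-solution} from $(t_0,\eta)$ if it satisfies each of the four equalities in \eqref{MFG} up to an error of norm at most $\eps$.

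\begin{lemma}\label{lem:stab}
Under Assumption \ref{as:data}, let $(\mu,u)$ be a solution and $(\hat\mu,\hat u)$ an $\eps$-solution from $(t_0,\eta)$. Then $\|\hat\mu-\mu\|_\infty+\|\hat u-u\|_\infty\le C\eps$, where $C$ depends only on the data.
\end{lemma}

\begin{proof}
We first recall an inequality for smooth concave functions (cf.\ \cite[Theorem 2.1.5]{Nes}): there is $c>0$ such that, for $z,\hat z\in[-R,R]^d$,
\begin{equation}\label{coco}
h_x(z)+\nabla h_x(z)\cdot(\hat z-z)-h_x(\hat z)\ge c\|\nabla h_x(\hat z)-\nabla h_x(z)\|^2 .
\end{equation}
Indeed, the left side is a function $\phi(\hat z)$ that is nonnegative on all of $\R^d$. Let $L\ge1$ be a Lipschitz constant of $\nabla h_x$ on a sufficiently large ball. By \eqref{taylor},
\[
0\le\phi\big(\hat z-\tfrac1{2L}\nabla\phi(\hat z)\big)\le\phi(\hat z)-\tfrac1{4L}\|\nabla\phi(\hat z)\|^2,
\]
which is \eqref{coco}.

Now put $\rho=\hat\mu-\mu$, $v=\hat u-u$, $N=\|\rho\|_\infty+\|v\|_\infty$ and $q=\sum_x\mu_x(\nabla h_x(\hat u)-\nabla h_x(u))$. The equations give
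\begin{align*}
\frac d{dt}(\rho\cdot v)\le{}&-\mu\cdot\big[h(u)+Q(u)v-h(\hat u)\big]-\hat\mu\cdot\big[h(\hat u)-Q(\hat u)v-h(u)\big]\\
&-\rho\cdot\big[F(\hat\mu)-F(\mu)\big]+\eps N .
\end{align*}
The first term is at most $-c\|q\|^2$, by \eqref{coco} and Jensen's inequality. The second and third are nonpositive, by concavity and monotonicity. Also $\rho(t_0)\cdot v(t_0)\le\eps N$, and $\rho(T)\cdot v(T)\ge-\eps N$ by the monotonicity of $G$. Integration yields
\[
c\int_{t_0}^T\|q\|^2dt\le(T+2)\eps N .
\]
Since $\dot\rho=Q(\hat u)^\top\rho+q+O(\eps)$, Gr\"onwall's inequality gives $\|\rho\|_\infty\le C(\eps+\sqrt{\eps N})$. Applied backward to the equation for $v$, it gives $\|v\|_\infty\le C(\eps+\|\rho\|_\infty)$. Hence $N\le C(\eps+\sqrt{\eps N})$, and so $N\le C\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
By Lemma \ref{lem:exist}, and Lemma \ref{lem:stab} with $\eps=0$, the system \eqref{MFG} has exactly one solution $(\mu,u)$. Define the vector $U(t_0,\eta)=u(t_0)$, with coordinates $U(t_0,x,\eta)$. Uniqueness implies
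\begin{equation}\label{char}
U(t,\mu(t))=u(t),\qquad t\in[t_0,T].
\end{equation}

\noindent{\bf Regularity.} Let $z^i=(\mu^i,u^i)$ be the solution from $(t_0,\eta^i)$, for $i=0,1$. Then $z^1$ is an $\|\eta^1-\eta^0\|$-solution from $(t_0,\eta^0)$, so
\begin{equation}\label{lip}
\|z^1-z^0\|_\infty\le C\|\eta^1-\eta^0\| .
\end{equation}
Thus $U$ is Lipschitz in $\eta$. It is also Lipschitz in time, by \eqref{char} and the boundedness of $\dot\mu$ and $\dot u$.

For $\la\in[0,1]$, set $z^\la=(1-\la)z^0+\la z^1$ and $\eta^\la=(1-\la)\eta^0+\la\eta^1$. If $\Phi$ is $C^{1,1}$ on the convex set $\mathcal K$, then \eqref{taylor}, applied around $z^\la$, gives
\[
\|\Phi(z^\la)-(1-\la)\Phi(z^0)-\la\Phi(z^1)\|\le C\la(1-\la)\|z^1-z^0\|^2 .
\]
The right sides in \eqref{MFG} are such maps, and the left sides are linear. So by \eqref{lip}, $z^\la$ is an $\eps$-solution from $(t_0,\eta^\la)$ with $\eps=C\la(1-\la)\|\eta^1-\eta^0\|^2$. Lemma \ref{lem:stab} now gives
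\[
\|U(t_0,\eta^\la)-(1-\la)U(t_0,\eta^0)-\la U(t_0,\eta^1)\|\le C\la(1-\la)\|\eta^1-\eta^0\|^2 .
\]
By Lemma \ref{lem:semi}, $D_\eta U$ exists, is continuous, and is Lipschitz in $\eta$ uniformly in time.

\smallskip\noindent{\bf The equation.} For $t_0<T$ and small $s>0$, \eqref{char} and \eqref{taylor} give
\[
U(t_0+s,\eta)-U(t_0,\eta)=u(t_0+s)-u(t_0)-D_\eta U(t_0+s,\eta)(\mu(t_0+s)-\eta)+O(s^2).
\]
Dividing by $s$, we find that the right derivative in time satisfies
\[
-\partial_tU=D_\eta U\,Q(U)^\top\eta+h(U)+F(\eta).
\]
The right side is continuous and $U$ is Lipschitz, so $U$ is continuously differentiable. As $U(T,\cdot)=G$, it is a classical solution of \eqref{ME}.

\smallskip\noindent{\bf Uniqueness.} Let $\tilde U$ be another classical solution. As for \eqref{flow}, the equation $\dot m=Q(\tilde U(t,m))^\top m$, $m(t_0)=\eta$, has a solution in $\calP$. By the chain rule, $(m(t),\tilde U(t,m(t)))$ solves \eqref{MFG}. Hence $\tilde U(t_0,\eta)=U(t_0,\eta)$.

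The remaining parts of Assumptions \ref{as:min}--\ref{as:clt} follow from Lemma \ref{lem:exist}, the smoothness of $H_1$, and the properties of $a^*$ noted above.
\end{proof}

\appendix
\section{Technical lemma}

The following is a version with a parameter of \cite[Corollary 3.3.8]{CS}.

\begin{lemma}\label{lem:semi}
Let $\phi:[0,T]\times\calP\to\R$ be continuous. Suppose that, for all $t\in[0,T]$, $\eta^0,\eta^1\in\calP$ and $\la\in[0,1]$,
\[
\big|\phi(t,(1-\la)\eta^0+\la\eta^1)-(1-\la)\phi(t,\eta^0)-\la\phi(t,\eta^1)\big|\le L\la(1-\la)\|\eta^1-\eta^0\|^2 .
\]
Then $\nabla_\eta\phi$ exists, is continuous on $[0,T]\times\calP$, and is $2L$-Lipschitz in $\eta$.
\end{lemma}

\begin{proof}
Fix $t$ and mollify $\phi(t,\cdot)$ within the affine hull of $\calP$. Locally in the relative interior of $\calP$, the mollifications converge uniformly and satisfy the same inequality, so their Hessians have eigenvalues in $[-2L,2L]$. By the Arzel\`a--Ascoli theorem, $\phi(t,\cdot)$ has a $2L$-Lipschitz gradient in the interior. This gradient and the inequality \eqref{taylor} extend to $\calP$ by continuity, which gives differentiability up to the boundary.

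At an interior point $\eta$, the difference quotients of $\phi$ in a direction of $\calM$ are continuous in $t$. By \eqref{taylor} they converge uniformly in $t$, so $\nabla_\eta\phi(\cdot,\eta)$ is continuous. The uniform Lipschitz bound then gives joint continuity on $[0,T]\times\calP$.
\end{proof}

\end{document}
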